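# The Chvátal Rank of M-Cuts for Polytopes in the Unit Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-cut lowers the right-hand side of a valid inequality for a rational polytope in the unit cube until its hyperplane meets a 0/1-point. We ask how many rounds of Gomory-Chvátal cuts one M-cut can replace. If its coefficients are integers of absolute value at most $W\ge 2$, and it goes $g\ge1$ units beyond the corresponding Gomory-Chvátal cut, then $O(g\log^{9/2}W)$ rounds suffice, whatever the dimension. Some M-cuts with $W=O(g^2)$ need $\Omega(g)$ rounds, and some with $g=1$ need $\Omega(\log W)$ rounds. The main step is to show that the relaxation of a subset-sum equation without 0/1-solutions has Chvátal rank $O(\log^{9/2}W)$.

## 1. Introduction

A standard way to measure the strength of a cutting plane is its Chvátal rank, the number of rounds of Gomory-Chvátal cuts after which it becomes valid (Chvátal 1973; Schrijver 1980). For polytopes in $[0,1]^n$, the worst case is understood as a function of the dimension. A polytope without integral points vanishes after $n$ rounds (Bockmayr et al. 1999). In general, $\Theta(n^2)$ rounds are needed to reach the integer hull. The lower bound is due to Rothvoß and Sanità (2017), and the upper bound to Del Pia (2026), who removed a logarithmic factor from the bound of Eisenbrand and Schulz (2003).

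Dunkel and Schulz (2012) strengthened Gomory-Chvátal cuts for polytopes in the unit cube. Their *M-cut* does not stop at the first hyperplane that contains an integral point, but continues to the first that contains a 0/1-point. They showed that the resulting closure can be strictly smaller than the Gomory-Chvátal closure. Later work gave rank lower bounds for this and stronger operators (Pokutta 2011; Dash and Dubey 2021) and replaced $\{0,1\}^n$ by other sets (Dash, Günlük, and Lee 2020).

In this paper, we ask for the Chvátal rank of a single M-cut. Such a cut has two natural parameters: a bound $W$ on its coefficients, and the number $g$ of lattice hyperplanes that it skips. Each skipped hyperplane is a subset-sum equation without 0/1-solutions, so we need to know how many rounds it takes to refute such an equation.

The general bounds give $n$ rounds. One can also merge variables with equal coefficients and apply the bound of Cook, Coullard, and Turán (1987) for polytopes without integral points, which gives $W^{O(W)}$ rounds. The dimension-free bounds of Benchetrit et al. (2018) do not apply, since they require a feasible point in every face of the cube of some fixed dimension. Related measures of complexity can be large. The equation $2\sum_i x_i=n$, with $n$ odd, requires sum-of-squares refutations of linear degree (Grigoriev 2001), and two contradictory inequalities with large coefficients can require cutting-plane refutations of exponential length (Filmus, Hrubeš, and Lauria 2016).

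We prove that $O(\log^{9/2}W)$ rounds always suffice, independently of $n$ and of the right-hand side. For polynomially bounded coefficients, this replaces the linear bound in $n$ by a polylogarithmic one. It follows that an M-cut with $g\ge 1$ has Chvátal rank $O(g\log^{9/2}W)$. We show that the linear dependence on $g$ is necessary up to logarithmic factors, and that the exponent $9/2$ cannot be reduced below $1$. The upper bound also extends to systems. If $m$ integral inequalities with coefficients of absolute value at most $\Delta$ have no 0/1-solution, their relaxation has Chvátal rank $O((m\log(2n\Delta))^{9/2})$.

The proof turns a point that survives many rounds into an integral solution. Giving up one round allows us to fix a fractional variable to a value of our choice. We fix a few variables so that flipping some of them later can correct any small rounding error. What remains is a lattice problem of dimension $O(\log W)$.

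Several ingredients are borrowed. Setting aside a structure that repairs later errors is the absorbing method (Rödl, Ruciński, and Szemerédi 2006). Fourier analysis of subset sums appears in Alon and Freiman (1988), and random sums in which most terms vanish appear in Kahn, Komlós, and Szemerédi (1995). We choose signs with the hyperbolic cosine potential of Spencer (1977). Further sources are named where they are used.

Section 2 fixes notation and collects basic facts. Section 3 treats equations without integral solutions. Section 4 contains the upper and lower bounds for M-cuts, and Section 5 lists what remains open.

## 2. The Chvátal Rank of an M-Cut

All polytopes are rational. We write $(ax\le a_0)$ and $(ax=a_0)$ for half-spaces and hyperplanes. For a nonempty polytope $P\subseteq\mathbb R^n$, let $a_P:=\max\{ax\mid x\in P\}$. The Gomory-Chvátal closure is
$$P':=\bigcap_{a\in\mathbb Z^n}\big(ax\le\lfloor a_P\rfloor\big),$$
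with $\emptyset':=\emptyset$. It is again a rational polytope (Schrijver 1980). We set $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. The *Chvátal rank of an inequality* is the least $t$ for which it is valid for $P^{(t)}$. If $P$ has no integral points, the *Chvátal rank of $P$* is the least $t$ with $P^{(t)}=\emptyset$.

For $\emptyset\ne P\subseteq[0,1]^n$ and $a\in\mathbb Z^n$, the M-cut is the inequality $ax\le KV(a,a_P)$, where
$$KV(a,a_0):=\max\{ax\mid x\in\{0,1\}^n,\ ax\le a_0\}.$$
We define its *weight* and its *gain* as
$$W:=\max\{2,\|a\|_\infty\}\qquad\text{and}\qquad g:=\lfloor a_P\rfloor-KV(a,a_P).$$
An M-cut of gain $0$ is a Gomory-Chvátal cut. For a real number $\tau$, we denote by $\|\tau\|$ its distance to the nearest integer. All implied constants are absolute.

### 2.1 Basic Properties

The three lemmas of this subsection are standard. In the first, property (1) restates the definition, property (2) follows from (1) by induction, and property (3) is due to Schrijver (1980).

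**Lemma 2.1** *Let $P\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be polytopes, and let $t\ge0$.*

(1) *A point $x$ lies in $P'$ if and only if, for every $u\in\mathbb Z^n$, there is an $x'\in P$ with $ux'\ge\lceil ux\rceil$.*

(2) *If $f$ is an affine map with integer coefficients and $f(P)\subseteq Q$, then $f(P^{(t)})\subseteq Q^{(t)}$.*

(3) *If $F$ is a face of $P$, then $F^{(t)}=P^{(t)}\cap F$.*

For $x,x'\in[0,1]^n$, we say that $x'$ *extends* $x$ if $x'_i=x_i$ whenever $x_i\in\{0,1\}$.

**Lemma 2.2** *Let $P\subseteq[0,1]^n\times\mathbb R^k$ be a polytope, and let $(x,y)\in P^{(t+1)}$ with $0<x_i<1$. For each $\sigma\in\{0,1\}$, there is a point $(x',y')\in P^{(t)}$ such that $x'$ extends $x$ and $x'_i=\sigma$.*

*Proof.* The points $(x',y')\in P$ for which $x'$ extends $x$ form a face $F$, and $(x,y)\in F^{(t+1)}$. Apply Lemma 2.1(1) to $F^{(t)}$, taking for $u$ the $i$-th unit vector or its negative. □

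**Lemma 2.3** *Let $P\subseteq\mathbb R^n$ be a nonempty polytope, let $c\in\mathbb Z^n$, and let $\delta\le c_P$ be an integer. Suppose that $(P\cap(cx=\beta))^{(r)}=\emptyset$ for every integer $\beta$ with $\delta<\beta\le c_P$. Then $cx\le\delta$ has Chvátal rank at most $1+(\lfloor c_P\rfloor-\delta)(r+1)$.*

*Proof.* The inequality $cx\le\lfloor c_P\rfloor$ is valid for $P'$. Suppose that $cx\le\beta$ is valid for $P^{(t)}$, where $\beta$ is an integer in the given range. The face $P^{(t)}\cap(cx=\beta)$ has an empty $r$-th closure. Hence $cx<\beta$ on $P^{(t+r)}$, and $cx\le\beta-1$ is valid for $P^{(t+r+1)}$. □

## 3. Equations without Integral Solutions

Throughout this section, $\ell$ is an integer that exceeds a suitable absolute constant.

### 3.1 Fixing Variables

If $x_j\in\{0,1\}$, then flipping $x_j$ changes $ax$ by $(1-2x_j)a_j$. We show that, at a cost of $O(\ell^3)$ rounds, we can fix variables whose flips reproduce the coefficient of every remaining fractional variable, with either sign. The difficulty is that each use of Lemma 2.2 may fix further variables over which we have no control. We therefore choose one variable at a time. One potential function selects the variable, and a second selects its value.

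**Lemma 3.1** *Let $P\subseteq[0,1]^n\times\mathbb R^k$ be a polytope, let $a\in\mathbb Z^n$ with $\|a\|_\infty\le2^\ell$, and let $T:=360^2\ell^3$. For every $(x,y)\in P^{(s+T)}$, there are a point $(\bar x,\bar y)\in P^{(s)}$ and a set $D\subseteq\{1,\dots,n\}$ such that:*

(i) *The point $\bar x$ extends $x$. The coordinates in $D$ are fractional in $x$ and integral in $\bar x$.*

(ii) *If $\bar x_i$ is fractional, then each of $a_i$ and $-a_i$ equals $\sum_{j\in J}(1-2\bar x_j)a_j$ for some $J\subseteq D$.*

*Proof.* Let $\varepsilon:=(36\ell)^{-2}$, so that $T=100\ell/\varepsilon$. Using the principal logarithm, define real functions $\alpha$ and $\beta$ by
$$1-\varepsilon+\varepsilon e^{2\pi \mathrm i\tau}=e^{-\alpha(\tau)+\mathrm i\beta(\tau)}.$$
Then $\alpha$ is even and $\beta$ is odd. The left-hand side has squared modulus $1-4\varepsilon(1-\varepsilon)\sin^2(\pi\tau)$. Its real part is at least $1/2$, and its imaginary part has absolute value at most $2\pi\varepsilon\|\tau\|$. Since $|\sin(\pi\tau)|\ge2\|\tau\|$, we get
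$$\alpha(\tau)\ge6\varepsilon\|\tau\|^2\qquad\text{and}\qquad|\beta(\tau)|\le4\pi\varepsilon\|\tau\|.\tag{1}$$
With $\cosh z\le e^{z^2/2}$ and $(6\ell)^2\varepsilon=1/36$, this gives
$$\cosh\big(6\ell\beta(\tau)\big)\le\exp\Big(\tfrac{2\pi^2}{9}\,\varepsilon\|\tau\|^2\Big)\le e^{\alpha(\tau)}.\tag{2}$$

Given integers $d_1,\dots,d_t$ of absolute value at most $2^\ell$, where $t\le T$, define
$$A_t(\theta):=\sum_{j=1}^t\alpha(\theta d_j),\qquad B_t(\theta):=\sum_{j=1}^t\beta(\theta d_j),$$
and the two potentials
$$Z_t:=\int_0^1e^{-A_t(\theta)}\,d\theta,\qquad\Psi_t:=\int_0^1e^{-A_t(\theta)}\cosh\big(6\ell B_t(\theta)\big)\,d\theta.$$
Note that $Z_0=\Psi_0=1$. Let $\mathbb E_t$ denote expectation with respect to the density $e^{-A_t}/Z_t$ on $[0,1]$.

Let $Y_t$ be the random sum that includes each $d_j$ independently with probability $\varepsilon$. By Fourier inversion, every integer $v$ satisfies
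$$\Pr(Y_t=v)=Z_t\cdot\mathbb E_t\cos\big(B_t(\theta)-2\pi\theta v\big).\tag{3}$$
In particular, no value of $Y_t$ has probability greater than $Z_t$. There are at most $T2^\ell+1$ such values, and $\ell$ is large, so
$$Z_t\ge\frac1{T2^\ell+1}\ge2e^{-2\ell}.\tag{4}$$

We now construct points $(x^t,y^t)\in P^{(s+T-t)}$ and integers $d_t$, starting from $(x^0,y^0):=(x,y)$. Let $t<T$. We stop if
$$\mathbb E_t\|\theta a_i\|\le1/10\quad\text{for every fractional coordinate $i$ of $x^t$.}\tag{5}$$
Otherwise, take a fractional coordinate $i$ that violates (5), and consider the two choices $d_{t+1}=\pm a_i$. For either choice, (1) and the Cauchy-Schwarz inequality give
$$\frac{Z_{t+1}}{Z_t}=\mathbb E_t\,e^{-\alpha(\theta a_i)}\le1-3\varepsilon\,\mathbb E_t\|\theta a_i\|^2\le e^{-3\varepsilon/100}.\tag{6}$$
The average of $\Psi_{t+1}$ over the two choices is
$$\int_0^1e^{-A_t(\theta)}\cosh\big(6\ell B_t(\theta)\big)\cdot e^{-\alpha(\theta a_i)}\cosh\big(6\ell\beta(\theta a_i)\big)\,d\theta,$$
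which is at most $\Psi_t$ by (2). Choose the sign so that $\Psi_{t+1}\le\Psi_t$. By Lemma 2.2, there is a point $(x^{t+1},y^{t+1})\in P^{(s+T-t-1)}$ such that $x^{t+1}$ extends $x^t$, the coordinate $x^{t+1}_i$ is integral, and $(1-2x_i^{t+1})a_i=d_{t+1}$.

If we made $T$ steps, then (6) would give $Z_T\le e^{-3\ell}$, contradicting (4). So we stop at some $t<T$. Let $(\bar x,\bar y):=(x^t,y^t)$, and let $D$ be the set of the $t$ chosen coordinates. Then (i) holds.

By Jensen's inequality, $\Psi_t\le1$, and (4),
$$\exp\big(6\ell\,\mathbb E_t|B_t|\big)\le2\,\mathbb E_t\cosh(6\ell B_t)=2\Psi_t/Z_t\le e^{2\ell}.$$
Thus $\mathbb E_t|B_t|\le1/3$. Let $\bar x_i$ be fractional. From (3), (5), and $\cos z\ge1-|z|$, we obtain, for either sign,
$$\Pr(Y_t=\pm a_i)\ge Z_t\Big(1-\frac13-\frac{2\pi}{10}\Big)>0.$$
Hence $a_i$ and $-a_i$ are subset sums of $d_1,\dots,d_t$, which is (ii). □

### 3.2 Polytopes That Stay Away from the Lattice

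The variables that remain fractional will be described by a few integral linear forms, whose ranges may be exponential in $\ell$. We therefore need a rank bound that is polynomial in the dimension and logarithmic in the range. Bhardwaj and Narayanan (2026) bound the split rank by a polynomial in the encoding length, but we need Gomory-Chvátal cuts. Our potential function is the log-Laplace transform of a convex body, which also underlies the entropic barrier of Bubeck and Eldan (2019).

We use two known facts. First, a nonzero linear form of a random vector with log-concave density has a log-concave density. If a real random variable $Y$ has such a density, mean $0$, and variance $\sigma^2$, then $\Pr(|Y|>t\sigma)\le e^{1-t}$ for $t\ge 0$ (see Lovász and Vempala 2007). Consequently, there is an absolute constant $C_1$ with
$$\mathbb E\,e^{\lambda Y}\le e^{C_1\lambda^2\sigma^2}\ \text{ for }|\lambda|\sigma\le1/C_1,\qquad\text{and}\qquad\Pr(Y\ge\sigma/C_1)>0.\tag{7}$$
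The first part follows by Taylor expansion. The second holds because $\mathbb EY^4=O(\sigma^4)$ implies $\mathbb E\max\{Y,0\}=\mathbb E|Y|/2=\Omega(\sigma)$.

The second fact is the inhomogeneous transference theorem of Banaszczyk (1993). There is an absolute constant $C_2$ such that, for every full-rank lattice $\Lambda\subseteq\mathbb R^n$ and every $p\in\mathbb R^n$, some nonzero vector $w$ of the dual lattice satisfies
$$\|w\|_2\cdot\operatorname{dist}(p,\Lambda)\le C_2\,n\,\|wp\|.\tag{8}$$

**Lemma 3.2** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $0<\rho\le1$, and let $Q\subseteq[-N,N]^n$ be a polytope. If $Q^{(r)}\ne\emptyset$ for some $r>Cn^3\ln(2N/\rho)$, then $Q+[-\rho,\rho]^n$ contains an integral point.*

*Proof.* Suppose that $Q^{(r)}\neq\emptyset$ and that $K:=Q+[-\rho,\rho]^n$ has no integral point. Let $\eta:=\eta_0/n^2$, where $\eta_0>0$ is a small absolute constant, and define
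$$\Phi(u,\gamma):=\ln\int_Ke^{\eta(ux-\gamma)}\,dx.$$
We construct pairs $(u_t,\gamma_t)\in\mathbb Z^{n+1}$, for $t=0,\dots,r$, such that
$$Q^{(r-t)}\cap(u_tx\ge\gamma_t)\ne\emptyset\qquad\text{and}\qquad\Phi(u_t,\gamma_t)\le\Phi(0,0)-t\eta/8.\tag{9}$$
We start with $(0,0)$. Suppose that $(u,\gamma)$ satisfies (9) for some $t<r$.

Let $X$ be a random point of $K$ with density proportional to $e^{\eta ux}$. Let $\mu$ be its mean and $\Sigma$ its covariance matrix, which is positive definite. Write $\sigma(w):=\|\Sigma^{1/2}w\|_2$ for the standard deviation of $wX$. By the second part of (7), we have $\max_{x\in K}w(x-\mu)\ge\sigma(w)/C_1$ for every $w\in\mathbb R^n$. Comparing support functions shows that $K$ contains the ellipsoid
$$\{x\mid\|\Sigma^{-1/2}(x-\mu)\|_2\le1/C_1\}.$$
This ellipsoid has no integral point. Applying (8) to $\Lambda=\Sigma^{-1/2}\mathbb Z^n$ and $p=\Sigma^{-1/2}\mu$ gives a nonzero $w\in\mathbb Z^n$ with $\sigma(w)\le C_1C_2n\|w\mu\|$. After multiplying $w$ by $\lfloor1/(2\|w\mu\|)\rfloor$, we have
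$$\|w\mu\|\ge1/4\qquad\text{and}\qquad\sigma(w)\le C_1C_2n.$$

Let $\beta:=\lfloor w\mu\rfloor$, and take $\bar x\in Q^{(r-t)}$ with $u\bar x\ge\gamma$. If $w\bar x\le\beta$, the next pair is $(u-w,\gamma-\beta)$, and $\bar x$ witnesses the first condition in (9). If $w\bar x>\beta$, the next pair is $(u+w,\gamma+\beta+1)$. In this case $(u+w)\bar x>\gamma+\beta$, so Lemma 2.1(1) provides a witness in $Q^{(r-t-1)}$.

The potential changes by $\ln\mathbb E\,e^{\eta(\beta-wX)}$ in the first case and by $\ln\mathbb E\,e^{\eta(wX-\beta-1)}$ in the second. Both $\beta-wX$ and $wX-\beta-1$ have mean at most $-1/4$. By (7), if $\eta_0$ is small enough, the change is at most
$$-\eta/4+C_1\eta^2\sigma(w)^2\le-\eta/8.$$
This establishes (9).

Finally, take $\bar x\in Q$ with $u_r\bar x\ge\gamma_r$. Integrating only over $\bar x+[-\rho,\rho]^n$ and using Jensen's inequality gives $\Phi(u_r,\gamma_r)\ge n\ln(2\rho)$. As $\Phi(0,0)\le n\ln(4N)$, we conclude that $r\le(8/\eta_0)\,n^3\ln(2N/\rho)$. □

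### 3.3 Equations with a Small Right-Hand Side

We now combine the two lemmas. It will be useful to allow a few general integer variables in addition to the binary ones.

**Theorem 3.1** *Let $a\in\mathbb Z^n$ and $c\in\mathbb Z^k$ be positive vectors, and let $b\in\mathbb Z$ and $h\in\mathbb Z^k$. Suppose that $b$ and all components of $a$ and $c$ are at most $W$, where $W\ge2$. If*
$$P:=\{(x,y)\in[0,1]^n\times\mathbb R^k\mid ax+cy=b,\ 0\le y\le h\}$$
*has no integral point, then its Chvátal rank is $O((k+\log W)^{9/2})$.*

*Proof.* Choose a sufficiently large $\ell=O(k+\log W)$ with $\ell\ge k$ and $2^\ell\ge W$. Let $\rho:=1/(4\ell2^\ell)$ and $q:=\lceil2\ell^{3/2}\rceil$, and let $T$ be as in Lemma 3.1. Let $s=O(\ell^4)$ exceed the bound of Lemma 3.2 for $N=2^\ell$ and dimension $3\ell$. We assume that $P^{(s+qT)}\ne\emptyset$ and construct an integral point of $P$. Since $s+qT=O(\ell^{9/2})$, this proves the theorem.

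Apply Lemma 3.1 successively $q$ times. This gives a point $(\bar x,\bar y)\in P^{(s)}$ and pairwise disjoint sets $D_1,\dots,D_q$ of integral coordinates of $\bar x$. Let $R$ be the set of fractional coordinates of $\bar x$. These coordinates were fractional at every stage, and no integral coordinate was ever changed. Using a different set $D_j$ for each summand, we obtain the following property.

(∗) *If $\delta$ is a sum of at most $q$ numbers $\pm a_i$ with $i\in R$, repetitions allowed, then flipping suitable coordinates of $\bar x$ outside $R$ changes $a\bar x$ by exactly $\delta$.*

Next, we reduce the dimension by a pigeonhole argument, in the manner of Eisenbrand and Shmonin (2006). Let $\lambda=(\lambda_1,\dots,\lambda_m)$ be a maximal subfamily of $(a_i)_{i\in R}$ whose $2^m$ subset sums are distinct. Then $2^m\le m2^\ell+1$, and hence $m\le2\ell$. By maximality, every $a_i$ with $i\in R$ is a difference of two subset sums of $\lambda$. That is,
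$$a_R=\lambda V\qquad\text{for some }V\in\{-1,0,1\}^{m\times R}.$$
If $m+k=0$, then $R=\emptyset$ and we are done, so assume that $m+k\ge1$.

Let $F$ be the face of $P$ on which $x_i=\bar x_i$ for all $i\notin R$, and let
$$Q:=\{(Vx_R,y)\mid(x,y)\in F\}\subseteq\mathbb R^{m+k}.$$
The coordinates of any point of $P$ sum to at most $b$, so $Q\subseteq[-2^\ell,2^\ell]^{m+k}$. By Lemma 2.1, we have $(\bar x,\bar y)\in F^{(s)}$, and therefore $Q^{(s)}\ne\emptyset$. Lemma 3.2 yields $(x,y)\in F$ and $(v,y^*)\in\mathbb Z^{m+k}$ with
$$\|v-Vx_R\|_\infty\le\rho\qquad\text{and}\qquad\|y^*-y\|_\infty\le\rho.$$
As $\rho<1$, we have $0\le y^*\le h$. Put $b':=b-\sum_{i\notin R}a_i\bar x_i$, so that $\lambda Vx_R+cy=b'$. The integer $\lambda v+cy^*-b'$ has absolute value at most $3\ell2^\ell\rho<1$. Hence
$$\lambda v+cy^*=b'.\tag{10}$$

Let $\xi$ be a vertex of the polytope $\{\xi\in[0,1]^R\mid V\xi=Vx_R\}$. It has at most $m$ fractional coordinates. Round them independently, rounding $\xi_i$ up with probability $\xi_i$, and call the result $z$. Every component of $V(\xi-z)$ has mean $0$ and variance at most $m/4$. Thus some outcome $z\in\{0,1\}^R$ satisfies
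$$\|v-Vz\|_1\le m\rho+m^{3/2}/2\le q.$$
By (10), the remaining error is
$$\delta:=b'-a_Rz-cy^*=\lambda(v-Vz).$$
This is a sum of at most $q$ numbers $\pm\lambda_j$. Use $z$ on $R$, use $y^*$ for $y$, and flip the coordinates of $\bar x$ outside $R$ according to (∗). The result is an integral point of $P$. □

### 3.4 Equations with an Arbitrary Right-Hand Side

If the right-hand side is far from both ends of its range, then the only obstruction to a solution is a congruence. A congruence can be written with one general integer variable, which removes the dependence on $b$.

**Theorem 3.2** *Let $a\in\mathbb Z^n$ with $\|a\|_\infty\le W$, where $W\ge2$ is an integer, and let $b\in\mathbb Z$. If $ax=b$ has no solution in $\{0,1\}^n$, then $P:=[0,1]^n\cap(ax=b)$ has Chvátal rank $O(\log^{9/2}W)$.*

*Proof.* By Lemma 2.1(2), we may flip coordinates and delete those with coefficient zero. So we assume that $a$ is positive and that $b\le\|a\|_1/2$. If $b\le4W^4$, then Theorem 3.1 applies. Assume that $b>4W^4$.

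Call a value *frequent* if it occurs at least $2W^2$ times among the $a_i$. Let $I$ be the set of indices whose values are not frequent, and put $S_0:=\sum_{i\in I}a_i\le2W^4$. Frequent values exist, since $\|a\|_1>8W^4$. Let $d$ be their greatest common divisor, and let $S_1:=\|a\|_1-S_0$.

We claim that every multiple $\beta$ of $d$ with $W^2\le\beta\le S_1-3W^3$ is a subset sum of $(a_i)_{i\notin I}$. Fix a frequent value $v$. Reserve $W$ copies of every frequent value and $W^2+W$ further copies of $v$. The reserved items sum to at most $3W^3$. Adding unreserved frequent items one at a time, we can therefore reach a sum $\beta-\beta'$ with $W^2\le\beta'<W^2+W$.

The frequent values generate the group $d\mathbb Z/v\mathbb Z$, which has at most $W$ elements. Hence $\beta'$ is congruent modulo $v$ to a sum $\beta''<W^2$ of fewer than $W$ frequent values. The reserve contains these values, as well as $(\beta'-\beta'')/v$ further copies of $v$. This proves the claim.

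For every $z\in\{0,1\}^I$, we have
$$W^2\le b-a_Iz\le b\le\|a\|_1-b\le S_1-2W^4\le S_1-3W^3.$$
By the claim, $b-a_Iz$ is never divisible by $d$. Put $y_0:=\lfloor(b-S_0)/d\rfloor$ and $b':=b-dy_0$, so that $S_0\le b'<S_0+d\le4W^4$. The affine map
$$x\mapsto\Big(x_I,\ \sum_{i\notin I}(a_i/d)\,x_i-y_0\Big)$$
has integer coefficients and sends $P$ into
$$\{(x_I,y)\in[0,1]^I\times[0,b']\mid a_Ix_I+dy=b'\}.$$
This polytope has no integral point. The theorem follows from Theorem 3.1 and Lemma 2.1(2). □

## 4. Bounds on the Chvátal Rank of M-Cuts

### 4.1 Upper Bounds

**Theorem 4.1** *Let $P\subseteq[0,1]^n$ be a nonempty polytope. Every M-cut for $P$ of weight $W$ and gain $g\ge1$ has Chvátal rank $O(g\log^{9/2}W)$.*

*Proof.* Let $a$ be the normal vector of the cut. For every integer $\beta$ with $KV(a,a_P)<\beta\le a_P$, the equation $ax=\beta$ has no 0/1-solution. Since $P\cap(ax=\beta)\subseteq[0,1]^n\cap(ax=\beta)$, the bound follows from Theorem 3.2 and Lemma 2.3. □

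The general integer variables in Theorem 3.1 can also serve as slack variables. This gives a bound for all 0/1-programs with few rows.

**Corollary 4.1** *Let $P=\{x\in[0,1]^n\mid Ax\le b\}$ be nonempty, where $b\in\mathbb Z^m$ and the entries of $A\in\mathbb Z^{m\times n}$ have absolute value at most an integer $\Delta\ge1$. Put $L:=m\log(2n\Delta)$.*

(i) *If $P$ has no integral point, then its Chvátal rank is $O(L^{9/2})$.*

(ii) *Let $(c,\delta)\in\mathbb Z^{n+1}$ with $\|c\|_\infty\le\Delta$ and $\delta<\lfloor c_P\rfloor$. If $cx\le\delta$ holds for all integral points of $P$, then its Chvátal rank is $O((\lfloor c_P\rfloor-\delta)L^{9/2})$.*

*Proof.* We may assume that $\|b\|_\infty\le n\Delta$. Then $y:=b-Ax$ lies in $[0,2n\Delta]^m$ for all $x\in P$. Let $H:=4n\Delta+1$ and $\mu:=(1,H,\dots,H^{m-1})$. For an integral point $(x,y)\in[0,1]^n\times[0,2n\Delta]^m$, all components of $Ax+y-b$ are smaller than $H$ in absolute value. Hence $\mu(Ax+y-b)=0$ holds only if $Ax+y=b$.

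In this single equation, flip the binary variables with negative coefficients and delete those with coefficient zero. Part (i) follows from Lemma 2.1(2) and Theorem 3.1, with $k=m$ and $\log W=O(L)$. For (ii), each $P\cap(cx=\beta)$ with integral $\beta>\delta$ is given by $m+2$ rows and has no integral point. Apply (i) and Lemma 2.3. □

### 4.2 Lower Bounds

One might hope to cross the empty hyperplanes by repeated halving, and so replace the factor $g$ in Theorem 4.1 by $\log g$. This is impossible. The following example is a 0/1-version of the classical thin triangle of large rank in Chvátal (1973).

**Theorem 4.2** *For every integer $g\ge1$, there is a polytope $P\subseteq[0,1]^{4g+1}$ with an M-cut of gain $g$, weight $8g^2+4g$, and Chvátal rank at least $g/4$.*

*Proof.* Write $x=(p,q,y)\in[0,1]^{2g}\times[0,1]^{2g}\times[0,1]$, and let $|p|$ and $|q|$ be the sums of the coordinates of $p$ and $q$. With $H:=4g+2$, define
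$$f(x):=|q|-|p|+2gy,\qquad ax:=Hf(x)-|p|-|q|,$$
and let $P:=[0,1]^{4g+1}\cap(ax\le Hg)$. Then $\|a\|_\infty=2gH$. The point $x(\lambda):=(\lambda\mathbf 1,\lambda\mathbf 1,1/2)$ satisfies $ax(\lambda)=Hg-4g\lambda$. In particular, $x(0)\in P$ and $a_P=Hg$.

Consider a 0/1-point $x$. If $f(x)>g$, then $ax>Hg$. If $f(x)<g$, then $ax\le Hg-H$. If $f(x)=g$, then $|p|$ and $|q|$ differ by $g$, so $ax\le Hg-g$. Equality holds at the 0/1-points
$$(0,q,0)\text{ with }|q|=g\qquad\text{and}\qquad(p,0,1)\text{ with }|p|=g.\tag{11}$$
Thus the M-cut is $ax\le Hg-g$. It has gain $g$ and is violated by $x(\lambda)$ for every $\lambda<1/4$. It suffices to show that $x(t/g)\in P^{(t)}$ for all integers $0\le t<g/4$.

Suppose that this first fails at $t\ge1$, and put $\lambda:=t/g$. Then there are an integral vector $u=(\alpha,\beta,\omega)$ and an integer $\gamma$ such that $ux>\gamma-1$ on $P^{(t-1)}$ and $ux(\lambda)<\gamma$. Let $S^-$ be the sum of the $g$ smallest components of $\alpha$ and the $g$ smallest components of $\beta$. Let $S^+\ge S^-$ be the sum of the other components of $\alpha$ and $\beta$.

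All points in (11) satisfy $ux\ge\gamma$. Adding the inequalities for a minimizer of each kind gives $S^-+\omega\ge2\gamma$. Therefore
$$2\lambda S^-\le\lambda(S^-+S^+)=ux(\lambda)-\omega/2<S^-/2.$$
As $\lambda<1/4$, it follows that $S^->0$.

Let $\nu$ be the sum of the $g$-th smallest component of $\alpha$ and that of $\beta$. Then $S^-\le g\nu\le S^+$. So the integer $\nu$ is positive, and $S^-+S^+>g$. Consequently,
$$ux(\lambda-1/g)=ux(\lambda)-(S^-+S^+)/g<\gamma-1.$$
This contradicts $x(\lambda-1/g)\in P^{(t-1)}$. □

Finally, a single empty hyperplane can require $\Omega(\log W)$ rounds. Following Rothvoß and Sanità (2017), we use a random normal vector that has no good simultaneous Diophantine approximations.

**Theorem 4.3** *For every sufficiently large even $n$, there is a polytope $P\subseteq[0,1]^n$ with an M-cut of gain $1$, weight at most $2^{n+1}$, and Chvátal rank $\Omega(n)$.*

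*Proof.* Let $n=2h$, $N:=2^n$, and $\varepsilon:=10^{-5}$. Choose $a_1,\dots,a_h$ independently and uniformly from $\{N,\dots,2N-1\}$, and set $a_{h+i}:=a_i+1$. We first show that, with positive probability,
$$\sum_{i=1}^n\|\theta a_i\|\ge\frac{\varepsilon n}4\qquad\text{whenever }\|\theta\|\ge\frac1{4N}.\tag{12}$$
If $\|\theta\|\ge\varepsilon$, this follows from $\|\theta a_i\|+\|\theta a_{h+i}\|\ge\|\theta\|$. By symmetry and periodicity, it remains to consider $\theta\in[1/(4N),\varepsilon]$.

For such a $\theta$, at most $\theta N+2$ integers lie within $2\varepsilon$ of the interval $[\theta N,2\theta N]$. Each of them is within $2\varepsilon$ of $\theta a_i$ for at most $5\varepsilon/\theta$ values of $a_i$. Hence $\Pr(\|\theta a_i\|\le2\varepsilon)\le45\varepsilon$ for $i\le h$.

Cover the range of $\theta$ by a grid of at most $2N+1$ points with spacing $\varepsilon/(2N)$. The probability that some grid point has $\|\theta a_i\|\le2\varepsilon$ for at least $h/2$ indices $i\le h$ is at most
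$$(2N+1)\,2^h(45\varepsilon)^{h/2}<1.$$
If no grid point does, then every $\theta$ in the range has $\|\theta a_i\|>\varepsilon$ for at least $h/2$ indices. We may therefore fix a vector $a$ that satisfies (12).

Some subset sum of $a$ lies within $N$ of $\|a\|_1/2$. Let $b$ be the least larger integer that is not a subset sum. There are at most $N$ subset sums, so $|b-\|a\|_1/2|\le2N$. For $P:=[0,1]^n\cap(ax\le b)$, the inequality $ax\le b-1$ is an M-cut of gain $1$. Define
$$F:=[0,1]^n\cap(ax=b)\qquad\text{and}\qquad F_t:=\{x\in F\mid\|x-\tfrac12\mathbf 1\|_1\le t\}.$$
Then $F_2$ contains $(b/\|a\|_1)\mathbf 1$. We claim that
$$F_t\subseteq(F_{t+8/\varepsilon})'\qquad\text{for all integers }0\le t\le\varepsilon n/16.\tag{13}$$
Iterating (13) gives $F_2\subseteq F^{(r)}\subseteq P^{(r)}$ for some $r=\Omega(n)$, which proves the theorem.

Let $x\in F_t$ and $u\in\mathbb Z^n$. By Lemma 2.1(1), we need a point $x'\in F$ with $ux'\ge\lceil ux\rceil$ and $\|x'-x\|_1\le8/\varepsilon$. The set $I:=\{i\mid 1/4\le x_i\le3/4\}$ misses at most $\varepsilon n/4$ indices. Let $\theta$ minimize $\sum_{i\in I}|u_i-\theta a_i|$, and let $D$ be the minimum.

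Suppose that $D\ge\varepsilon n/8$. By linear programming duality, there is a vector $v\in[-1,1]^n$, supported on $I$, with $av=0$ and $uv=D$. Since $D\ge4$ for large $n$, the point $x':=x+v/D$ is as required.

Now suppose that $D<\varepsilon n/8$. Then $\sum_i\|\theta a_i\|<\varepsilon n/4$, so $\|\theta\|<1/(4N)$ by (12). Subtracting an integer multiple of $a$ from $u$ changes $ux$ by the same integer at all points of $F$. We may thus assume that $|\theta a_i|<1/2$ for all $i$. Every $i\in I$ with $u_i\ne0$ then contributes more than $1/2$ to $D$. In particular, at least eight indices $i\in I$ have $u_i=0$.

Move the coordinates in the support of $u$ toward the bounds that increase $ux$, until the value $\lceil ux\rceil$ is reached. This is possible because the maximum of $u$ over the cube is an integer. The move has $\ell_1$-length at most $1$ and changes $ax$ by at most $2N$. Restore the equation by shifting the eight coordinates by a common amount, which is at most $1/4$ in absolute value. The resulting point $x'\in F$ satisfies $ux'=\lceil ux\rceil$ and $\|x'-x\|_1\le3$. This proves (13). □

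## 5. Concluding Remarks

Theorem 3.2 and the proof of Theorem 4.3 place the largest Chvátal rank of an infeasible subset-sum equation between $\Omega(\log W)$ and $O(\log^{9/2}W)$. We have not determined the exponent. The value $9/2$ comes from using Lemma 3.1, at a cost of $O(\log^3W)$ rounds, once for each of the $O(\log^{3/2}W)$ terms of the rounding error. A bound below $O(\log^4W)$ would also require an improvement in the lattice step. We expect the lower bound to be the truth.

**Conjecture.** If $a\in\mathbb Z^n$, $\|a\|_\infty\le W$ with $W\ge2$, and $ax=b$ has no 0/1-solution, then $[0,1]^n\cap(ax=b)$ has Chvátal rank $O(\log W)$.

We also do not know whether the two factors in Theorem 4.1 must multiply, since our examples leave room for a bound of the form $O(g)+\log^{O(1)}W$. Finally, all our bounds count rounds. They do not decide whether every M-cut can be derived with a number of individual Gomory-Chvátal cuts that is polynomial in $n$ and $W$.
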